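# The optimal error of semi-supervised learning for large dimensional Gaussian mixtures with unequal covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error achievable by graph-based semi-supervised learning on a balanced mixture of two Gaussians with different means, different covariances and isotropic average covariance, when the sample size is proportional to the dimension $p$. The covariances may differ at order one in about $\sqrt p$ directions, none of which can be estimated. The error is given by a scalar variational formula. Existing analyses of kernel methods involve the first two traces of the covariance difference. The formula involves the traces of all its powers, the $k$-th being carried by the cycles of length $k$ in the data graph. As a consequence, methods governed by the first two traces are strictly suboptimal for such mixtures, and can be near chance where almost perfect classification is possible. The optimal error can also jump from nearly $1/2$ to nearly $0$ at a critical number of unlabelled points. An $O(p^3)$ algorithm comes arbitrarily close to the optimum whenever the associated fixed-point equation has a unique solution.

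## 1. Introduction

Graph-based semi-supervised methods classify $n$ points of $\mathbb R^p$ from their mutual distances and some known labels. Mai and Couillet (2018) analyzed Laplacian regularization on Gaussian mixtures with $n$ proportional to $p$. They found that the edges between unlabelled points are asymptotically unused. They also found that sensitivity to the class covariances depends erratically on the kernel: the heat kernel misses differences in trace, while other kernels can make the error vanish. Their conclusion asks for a structural account covering the range from unsupervised to supervised learning. Such an account needs a benchmark. How much information do the unlabelled points and the covariances actually contain?

For equal isotropic covariances the answer is due to Lelarge and Miolane (2019); see Nguyen and Couillet (2023) for a multitask version. Mai and Couillet (2021) used it to assess a centered regularization that does benefit from unlabelled data. For unequal covariances, there are oracle bounds (Couillet et al., 2018) and analyses of particular kernel methods (Couillet and Benaych-Georges, 2016; Tiomoko Ali et al., 2018; Kammoun and Couillet, 2023). In these analyses the covariance difference $\Delta$ enters through $\operatorname{tr}\Delta$ and $\operatorname{tr}\Delta^2$. Supervised quadratic discrimination has also been studied under sparsity (Wang et al., 2021) and with finitely many detectable spikes (Sifaou et al., 2020).

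This article computes the optimal error when $\Delta$ has operator norm of order one, a case for which we know of no earlier formula. The findings are as follows.

- Each unlabelled point is worth exactly $q$ labelled points, where $q$ maximizes an explicit potential. For Laplacian regularization the corresponding value is $0$.
- The signal-to-noise ratio contains the series $\sum_k(\operatorname{tr}\Delta^k)^2z^{k-1}/(2p)$, where $zp$ is the equivalent number of labelled points. If $n/p$ exceeds its radius of convergence, the optimal error vanishes.
- The terms $k\ge3$ have two effects:
  - two mixtures with the same limiting mean distance and first two normalized traces can have optimal errors near $1/2$ and near $0$;
  - the optimal error can be discontinuous in the amount of unlabelled data, which does not happen for equal covariances.
- A cubic-time propagation of labels along cycles approaches the smallest solution of the fixed-point equation.

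The proof uses the adaptive interpolation of Barbier and Macris (2019) and the $L^2$ treatment of a test point from Lelarge and Miolane (2019). Neither applies directly, because $\|\Delta\|_F\to\infty$ and a single point is perfectly classifiable once $\Delta$ is known. Second-moment bounds, as in Perry et al. (2018), are here exponentially large. The main new steps are a bound on posterior overlaps up to the spectral threshold, a proof that no direction of $\Delta$ is recoverable, and a recursion that produces the series. For finitely many weak spikes, a related series governs testing against white noise (Onatski et al., 2014), and its link with cycles appears in Banerjee and Ma (2022).

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\Phi$ the standard Gaussian distribution function. Limits are taken as $p\to\infty$. The constants $C,\gamma>0$ do not depend on $p$ and may change between occurrences.

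## 2. The learning framework

Let $(x_j,y_j)_{j\le n}$ be independent, with $y_j$ uniform on $\{-1,1\}$ and
$$x_j\mid y_j\ \sim\ \mathcal N(y_j\mu,\ I_p+y_j\Delta).$$
Any balanced two-class Gaussian mixture takes this form after centering and whitening by its average class covariance. We observe all the $x_j$ and the first $n_{[l]}$ labels. The other $n_{[u]}$ labels are to be predicted.

A rule is *graph-based* if it is a function, possibly randomized, of the observed labels and of the distances between $0,x_1,\dots,x_n$. The function may be tuned to $(\mu,\Delta)$. This covers all radial and inner-product kernels, nearest-neighbor graphs, normalizations and propagation schemes. Let $\mathcal E_p$ be the smallest expected fraction of misclassified unlabelled points among these rules.

The error of a graph-based rule is constant on the orbit $\{(O\mu,O\Delta O^{\mathsf T}):O\text{ orthogonal}\}$. Conversely, the Bayes rule for a Haar-distributed $O$ is rotation invariant, hence graph-based. Thus $\mathcal E_p$ is the Bayes error for this prior. It is also the minimax error over the orbit among all rules.

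## 3. Model and Theoretical Results

### 3.1 Model and Assumptions

**Assumption 1 (Growth rate).** We have $n_{[l]}/p\to c_l>0$ and $n_{[u]}/p\to c_u\ge0$, and we set $c=c_l+c_u$. Moreover $\|\Delta\|\le\rho<1$ and
$$\|\mu\|^2\to s,\qquad p^{-1/2}\operatorname{tr}\Delta^k\to t_k\quad(k\ge1).$$

**Assumption 2 (Weak spikes).** $c\rho^2<1$ and $\|\Delta\mu\|\to0$.

The rates in Assumption 1 are those of Mai and Couillet (2021). Since $|t_k|\le t_2\rho^{k-2}$ for $k\ge2$, all the limits exist along a subsequence once $\operatorname{tr}\Delta$ and $\operatorname{tr}\Delta^2$ are $O(\sqrt p)$. The condition $\|\Delta\mu\|\to0$ holds for a generic orientation of $\mu$, because $\|\Delta\|_F^2=o(p)$. Proposition 2 shows that the threshold $c\rho^2<1$ cannot be raised.

### 3.2 Main Theoretical Results

Define
$$\mathcal R(z)=\frac{s^2z}{1+sz}+\frac12\sum_{k\ge1}t_k^2z^{k-1},\qquad \mathcal S(z)=\frac12\int_0^z\mathcal R. \tag{1}$$
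For $G\sim\mathcal N(R,R)$, let
$$\psi(R)=\mathbb E\tanh G=\mathbb E\tanh^2G,\qquad \Psi(R)=\mathbb E\log\cosh G-R/2.$$
The function $\psi=2\Psi'$ is strictly concave and increases from $0$ to $1$ (Deshpande et al., 2015, Section 3.2). For $q\in[0,1]$, put
$$\Psi^*(q)=\sup_{R\ge0}\Big\{\frac{qR}2-\Psi(R)\Big\}=\frac12\int_0^q\psi^{-1}\ \le\ \log2 .$$

**Theorem 1.** *Let Assumptions 1–2 hold. Let $q_-$ and $q_+$ be the smallest and largest maximizers on $[0,1]$ of*
$$\mathcal P(q)=\mathcal S(c_l+c_uq)-c_u\Psi^*(q),$$
*and put $R_\pm=\mathcal R(c_l+c_uq_\pm)$. Then*
$$\Phi(-\sqrt{R_+})\le\liminf\mathcal E_p\le\limsup\mathcal E_p\le\Phi(-\sqrt{R_-}).$$
*With the other parameters fixed, $R_-=R_+$ for all but countably many $c_l$. Both numbers solve*
$$R=\mathcal R\big(c_l+c_u\psi(R)\big). \tag{2}$$

The series has a simple origin. Given $y_j$, the matrix $y_j(x_jx_j^{\mathsf T}-I)$ has mean $\Delta$, up to a rank-one term. A product of $k-1$ such matrices with distinct indices therefore has expected inner product about $\operatorname{tr}\Delta^k$ with $\Delta$. Evaluating this product at a test point $x$ involves the cycle
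$$(x^{\mathsf T}x_{j_1})(x_{j_1}^{\mathsf T}x_{j_2})\cdots(x_{j_{k-1}}^{\mathsf T}x).$$
Cycles of different lengths carry asymptotically orthogonal noise, so their signal-to-noise ratios add. The theorem says that nothing else contributes.

**Proposition 2.** *Let Assumption 1 hold. If the series in (1) diverges at some $z<c$, then $\mathcal E_p\to0$. This is the case if, for some $\gamma>0$, at least $\gamma\sqrt p$ eigenvalues $\vartheta$ of $\Delta$ satisfy $c\vartheta^2\ge1+\gamma$.*

Theorem 1 is proved in Appendices A–B, and Proposition 2 in Appendix C.

## 4. Consequences

### 4.1 The value of unlabelled data

Taking $c_u=0$ shows that $\Phi(-\sqrt{\mathcal R(z)})$ is the optimal test error with $zp$ labelled points. In general, the unlabelled sample is thus equivalent to $q_\pm n_{[u]}$ labelled points.

Compare this with the corrected Laplacian method. In our model, the formulas of Mai and Couillet (2018), as restated in Mai and Couillet (2021), give the signal-to-noise ratio
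$$\frac{(as+bt_1^2)^2}{a^2(s+1/c_l)+2b^2t_1^2},$$
where $a,b$ depend on the kernel. Its maximum is $s^2c_l/(1+sc_l)+t_1^2/2$. This is the formula of Theorem 1 with $q=0$ and with the series cut after one term.

### 4.2 Sub-optimality of second-order methods

Let $\mathcal R_2$ be (1) with the terms $k\ge3$ removed. Note that $t_4>0$ exactly when a positive multiple of $\sqrt p$ eigenvalues of $\Delta$ stay away from zero.

**Corollary 3.** *Consider a graph-based method whose limiting error, under Assumptions 1–2, depends on the mixture only through $(s,t_1,t_2)$. It is strictly suboptimal on every mixture with $t_4>0$.*

*Proof.* The matrix $t_1p^{-1/2}I+t_2^{1/2}p^{-1/4}\operatorname{diag}(1,-1,1,\dots)$ has the same $t_1,t_2$, and $t_k=0$ for $k\ge3$. So the method obeys the lower bound of Theorem 1 for $\mathcal R_2$. If $t_4>0$, then $\mathcal R>\mathcal R_2$ on $(0,c]$, and the difference of the two potentials is strictly increasing in $z=c_l+c_uq$. Every maximizing $z$ for $\mathcal R$ is therefore at least every maximizing $z_2$ for $\mathcal R_2$. Hence $\mathcal R(z)>\mathcal R_2(z_2)$. ∎

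The limitation of the quadratic kernel can also be seen directly. The scores formed from $\|x\|^2$ and $\sum_jw_j(x^{\mathsf T}x_j)^2$ correspond to the matrices
$$\phi=p^{-1/2}\Big(aI+\frac1p\sum_jw_j(x_jx_j^{\mathsf T}-I)\Big).$$
By Lemma 11 with $B=1$, any bounded coefficients, however they depend on the data, give $\operatorname{tr}\Delta\phi\le\|\phi\|_F(t_1^2+ct_2^2)^{1/2}+o_P(1)$.

### 4.3 A discontinuous transition

**Corollary 4.** *Fix $\varepsilon\in(0,1/4)$ and $c_l,u_0>0$ with $c_0=c_l+u_0>1$. There are a mixture satisfying Assumptions 1–2 for all $c_u\le u_0$, and a number $u^*\in(0,u_0)$, such that*
$$\liminf\mathcal E_p\ge\tfrac12-\varepsilon\quad(c_u<u^*),\qquad \limsup\mathcal E_p\le\varepsilon\quad(u^*<c_u\le u_0).$$
*A second mixture with the same $(s,t_1,t_2)$ has limiting error at least $\frac12-\varepsilon$ even with $c_0p$ labelled points.*

*Proof.* Take $\mu=0$. Let $\Delta$ have $\lfloor\tau\sqrt p/(2\vartheta^2)\rfloor$ eigenvalues equal to each of $\pm\vartheta$, and all others zero, where $c_0\vartheta^2<1$. Then
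$$\mathcal R(z)=\frac{\tau^2z}{2(1-\vartheta^4z^2)}.$$
Let $R_{\rm lo}<R_{\rm hi}$ correspond to the errors $\frac12-\varepsilon$ and $\varepsilon$, and put $z_0=c_l+u_0\psi(R_{\rm hi})<c_0$. Choose $\tau$ with $\tau^2c_0/(2(1-z_0^2/c_0^2))\le R_{\rm lo}$. Then, for every $\vartheta$, a solution of (2) is either *low* (at most $R_{\rm lo}$) or *high* (above $R_{\rm hi}$). All solutions are low when $c_l+c_u\le z_0$.

A low maximizer has $\mathcal P\le c_0R_{\rm lo}/2$. On the other hand, $\mathcal P(1)\ge\mathcal S(c)-u_0\log2$, and $\mathcal S(c_0)\to\infty$ as $c_0\vartheta^2\uparrow1$. So we can fix $\vartheta$ such that all maximizers are high for $c_u$ near $u_0$.

In the variable $z$, the potential has derivative $\frac12[\mathcal R(z)-\psi^{-1}((z-c_l)/c_u)]$, which is strictly increasing in $c_u$ for $z>c_l$. Hence maximizers cannot decrease as $c_u$ increases, and this gives $u^*$. The second mixture is that of Corollary 3, for which $\mathcal R_2(c_0)=\tau^2c_0/2\le R_{\rm lo}$. ∎

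## 5. Approaching the Optimum in Polynomial Time

Let $R_{\rm alg}$ be the smallest solution of (2). It is the limit of the sequence $R^{(0)}=0$, $R^{(T+1)}=\mathcal R(c_l+c_u\psi(R^{(T)}))$.

### 5.1 Label propagation along cycles

Split the points into $B$ groups with equal shares of labelled and unlabelled data. For soft labels $w\in[-1,1]^n$, define
$$S_b(w)=\frac1p\sum_{j\in\text{group }b}w_j(x_jx_j^{\mathsf T}-I),\qquad \phi(w)=\frac1{\sqrt p}\sum_{k=0}^Kt_{k+1}\sum_{b_1,\dots,b_k\text{ distinct}}S_{b_1}\cdots S_{b_k}, \tag{3}$$
where the empty product is $I$. The groups enforce self-avoidance, as in the color coding of Alon et al. (1995) and Hopkins and Steurer (2017).

**Algorithm 1.** At depth $0$, return the score $h=0$. At depth $T+1$:

1. Apply a Haar rotation to the data, and split the coordinates into $B$ equal blocks.
2. For each group $b$ and block $i$, run depth $T$ on the data deprived of group $b$ and block $i$. Use the parameters $\lambda s$ and $\lambda^{k-1/2}t_k$, where $\lambda=1-1/B$. Call the result $h_{b,i}$.
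3. Put $w^i_j=y_j$ for labelled $j$, and $w^i_j=\tanh h_{b,i}(x_j)$ for unlabelled $j$ in group $b$.
4. Let $\tilde v$ agree with $\frac1p\sum_jw_j^ix_j$ on block $i$, for each $i$. Put $v=s\tilde v/(1+s\|w^1\|^2/p)$ and $\phi=\phi(w^1)$.
5. Return $h(x)=v^{\mathsf T}x+\frac12(x^{\mathsf T}\phi x-\operatorname{tr}\phi)$, expressed in the original coordinates.

To label the sample itself, split the unlabelled points into a large fixed number of folds. Classify each fold by the sign of a score trained without it.

### 5.2 Performance

**Theorem 5.** *Let Assumptions 1–2 hold and let $\varepsilon>0$. For suitable fixed depth, number of folds, and values of $B,K$ at each level, this procedure runs in time $O(p^3)$ and has limiting error at most $\Phi(-\sqrt{R_{\rm alg}})+\varepsilon$. It is thus within $\varepsilon$ of optimal whenever (2) has a unique solution. With $\kappa=c\rho^2$, uniqueness holds if $c_l>c_u\kappa/(1-\kappa)^2$.*

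The algorithm takes $s$ and finitely many $t_k$ as inputs. The constant in its running time grows quickly with $1/\varepsilon$.

## 6. Concluding Remarks

Unlabelled data can reveal covariance differences that no eigenvector detects, and much of this information can lie in the long cycles of the graph. In the example of Corollary 4, $R_{\rm alg}$ stays low beyond $u^*$. This suggests a gap between statistical and computational limits, which we do not prove.

Our results concern two balanced classes whose average covariance is isotropic or known. They do not cover a mean aligned with the large eigenvalues of $\Delta$, or the case where only $o(\sqrt p)$ eigenvalues exceed the threshold. For more classes the covariance differences need not commute, and Step 2 below would need a new argument.

## Appendix A. Preliminaries

In Appendices A–B, Assumptions 1–2 hold. Fix $\delta_0>0$ such that $\bar c=c+4\delta_0$ satisfies $\bar c\rho^2<1$. Rename the given parameter $(m,D)$, and let $\theta=(\mu,\Delta)=(Om,ODO^{\mathsf T})$ with $O$ Haar. On pairs made of a vector and a symmetric matrix, use the inner product
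$$\theta\cdot\theta'=\mu^{\mathsf T}\mu'+\tfrac12\operatorname{tr}\Delta\Delta'.$$

The *experiment* $(n_1,n_2,a)$ consists of $n_1$ labelled points, $n_2$ unlabelled points, and the observation $Y=\sqrt{pa}\,\theta+g$, where $g$ is standard Gaussian for this inner product. Its *size* is $(n_1+n_2)/p+a$. All bounds below are uniform over experiments of size at most $\bar c$, for large $p$. A function of the experiment is *negligible* if the integral in $a$ of its absolute value, over sizes at most $c+3\delta_0$, tends to $0$ uniformly in $n_1,n_2$.

Let $\mathcal L_\theta$ be the likelihood ratio of the observations with respect to their law $Q$ at $\theta=0$, and let $Z$ be its prior average. Brackets $\langle\cdot\rangle$ denote posterior averages, $\operatorname{Cov}$ is the posterior covariance, and $\theta'$ is a second, independent posterior draw. Under $\mathbb E$, the true parameter can be exchanged with a posterior draw. Set
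$$F=\tfrac1p\mathbb E\log Z,\qquad \hat\theta=(\hat\mu,\hat\Delta)=\langle\theta\rangle,\qquad r=\|\hat\theta\|^2,\qquad R=\mathbb Er.$$

**Haar matrices.** A 1-Lipschitz function of a Haar matrix $V\in SO(p)$ deviates from its mean by $u$ with probability at most $2e^{-\gamma pu^2}$ (Meckes, 2019, Chapter 5). Theorem 2.3 of Adamczak (2015) then gives, for symmetric $A_1,A_2$,
$$\mathbb P\Big(\Big|\operatorname{tr}A_1VA_2V^{\mathsf T}-\frac{\operatorname{tr}A_1\operatorname{tr}A_2}p\Big|\ge u\Big)\le2\exp\Big(-\gamma\min\Big\{\frac{p^2u^2}{\|A_1\|_F^2\|A_2\|_F^2},\frac{pu}{\|A_1\|\|A_2\|}\Big\}\Big). \tag{4}$$
The law of $VA_2V^{\mathsf T}$ is the same on the full orthogonal group.

For a contraction $M$, put $\Lambda(M)=-\log\det(I-MM^{\mathsf T})$. If $M$ is a $d\times d$ corner of a Haar matrix, $e^{-\Lambda(M)}$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{p-d-i+1}2,\frac d2)$ variables, $i\le d$ (Anderson, 2003, Section 8.4). A $\mathrm{Beta}(a,b)$ variable has moment of order $-h$ equal to $\Gamma(a+b)\Gamma(a-h)/(\Gamma(a)\Gamma(a+b-h))$. So, for $0<\beta<1$ and $d=o(p)$,
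$$\mathbb Ee^{\beta p\Lambda(M)/2}\le C_\beta^{d^2}. \tag{5}$$

**The Gaussian observation.** Realize all values of $a$ together by observing $t\theta$ plus a Brownian motion up to time $t=pa$. The filtering equations (Liptser and Shiryaev, 2001, Chapters 7–8) state that, for bounded $f$ and an innovation Brownian motion $W$,
$$d\langle f\rangle=\operatorname{Cov}(f,\theta)\,dW,\qquad d\log Z=\hat\theta\cdot dW+\tfrac12r\,dt.$$
In particular $R$ is continuous and nondecreasing in $a$, and
$$\partial_aF=R/2,\qquad \partial_a\mathbb E\|\langle f\rangle\|^2=p\,\mathbb E\|\operatorname{Cov}(f,\theta)\|_F^2. \tag{6}$$

**Change of measure.** Let $\mathcal K(\theta,\theta')=\mathbb E_Q\mathcal L_\theta\mathcal L_{\theta'}$, and let $\mathbb E_0$ average over two independent prior draws. For an event $\mathcal A$ about two posterior draws, $\mathbb P(\mathcal A)=\mathbb E_Q\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}1_{\mathcal A}/Z]$. Since $\mathbb P(Z\le\epsilon)\le\epsilon$, this is at most $\epsilon+\epsilon^{-1}\mathbb E_0\mathcal K1_{\mathcal A}$. Hence, in any Bayesian model,
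$$\mathbb P(\mathcal A)\le2(\mathbb E_0\mathcal K1_{\mathcal A})^{1/2}. \tag{7}$$

Let $L_\theta$ be the density of $\mathcal N(\mu,I+\Delta)$ with respect to $\nu=\mathcal N(0,I)$. If $\|\Delta\|$ and $\|\Delta'\|$ are bounded by a constant less than $1$, a Gaussian integral gives
$$\int L_\theta L_{\theta'}\,d\nu=\det(I-\Delta\Delta')^{-1/2}\,e^{O(\|\mu\|^2+\|\mu'\|^2)}. \tag{8}$$
Each point contributes to $\mathcal K$ an average of such integrals for $\pm\theta,\pm\theta'$, and $Y$ contributes $e^{pa\,\theta\cdot\theta'}$. With $\Sigma(T)=\sum_{j\ge1}|\operatorname{tr}T^j|/j$, we obtain
$$\mathcal K\le\exp\big(Cp\|m\|^2+\tfrac12\bar c\,p\,\Sigma(\Delta\Delta')\big). \tag{9}$$
Finally, let $T=U\Theta U^{\mathsf T}U'\Theta U'^{\mathsf T}$, where $U,U'$ have orthonormal columns and $\|\Theta\|\le\rho$. With $M=U^{\mathsf T}U'$, Hölder's inequality for traces gives $|\operatorname{tr}T^j|\le\rho^{2j}\operatorname{tr}(MM^{\mathsf T})^j$. Thus
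$$\Sigma(T)\le\rho^2\Lambda(M),\qquad\|T\|_F^2\le\|M\|_F^2\le\Lambda(M). \tag{10}$$

## Appendix B. Proof of Theorem 1

Steps 1–4 show that a new point behaves like a scalar Gaussian observation of its label, with signal-to-noise ratio $R$. Step 5 computes $R$ when only $Y$ is observed. Steps 6–7 trade the sample for $Y$.

### B.1 Step 1: Bounded overlaps

**Lemma 6.** *Let $\Xi=|\operatorname{tr}\Delta\Delta'|+\|\Delta\Delta'\|_F^2$. For every fixed $\lambda$, $\mathbb E\langle e^{\lambda\Xi}\rangle\le C_\lambda$.*

*Proof.* Write $\Delta=\Delta_L+\Delta_S$, where $\Delta_L$ keeps the eigenvalues of modulus above a constant $\eta$. Its rank is $d=O_\eta(\sqrt p)$. Put $T=\Delta\Delta'$, $T_L=\Delta_L\Delta_L'$, and
$$N=|\operatorname{tr}\Delta_S\Delta'|+|\operatorname{tr}\Delta_L\Delta'_S|+\operatorname{tr}\Delta_S^2\Delta'^2+\operatorname{tr}\Delta_L^2\Delta_S'^2.$$
Then $|\operatorname{tr}(T-T_L)|\le N$ and $\|T-T_L\|_F^2\le2N$. For $j\ge2$, telescoping gives
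$$|\operatorname{tr}T^j-\operatorname{tr}T_L^j|\le j\rho^{2j-4}\|T-T_L\|_F\big(\|T_L\|_F+\|T-T_L\|_F\big).$$
Apply (10) to $T_L$. For every $\delta>0$ we get
$$\Sigma(T)\le(\rho^2+\delta)\Lambda+C_\delta N,\qquad\Xi\le3\Lambda+5N,$$
where $C_\delta$ does not depend on $\eta$. Choose $\delta$ with $\beta=\bar c(\rho^2+\delta)+6\delta<1$. By (9),
$$\mathcal Ke^{\delta p\Xi}\le\exp(Cp+\beta p\Lambda/2+C'_\delta pN).$$

Take $\mathbb E_0$ and apply Hölder's inequality, with exponent $(1+\beta)/(2\beta)$ on the factor containing $\Lambda$. By (5), this factor contributes $C^{d^2}=e^{O(p)}$. It remains to bound $\mathbb E_0e^{C''pN}$, where $C''$ does not depend on $\eta$. Each of the four terms of $N$ has the form $|\operatorname{tr}A_1VA_2V^{\mathsf T}|$, with $\|A_1\|\|A_2\|\le\eta$ and $|\operatorname{tr}A_i|+\|A_i\|_F^2=O_\eta(\sqrt p)$. For small $\eta$, integrating (4) and using Hölder's inequality again gives $\mathbb E_0e^{C''pN}=e^{O(p)}$.

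Thus $\mathbb E_0\mathcal Ke^{\delta p\Xi}\le e^{Cp}$. By (7), $\mathbb P(\Xi>u)\le2e^{p(C-\delta u)/2}$ for all $u$, which proves the lemma. ∎

For $k\ge2$ we have $|\operatorname{tr}\Delta^k\Delta'^k|\le\rho^{2k-4}\|\Delta\Delta'\|_F^2$. So, for all $k\ge1$,
$$|\operatorname{tr}\Delta^k\Delta'^k|\le C\rho^{2k}\,\Xi,\qquad\|\langle\Delta^k\rangle\|_F^2\le C\rho^{2k}\langle\Xi\rangle. \tag{11}$$

### B.2 Step 2: No direction is recoverable

**Lemma 7.** *Uniformly over unit vectors $v$ computed from the observations, $\mathbb E\|\Delta v\|^2\to0$. Consequently $\mathbb E\|\hat\Delta\|^2\le\mathbb E\|\langle\Delta^2\rangle\|\to0$.*

*Proof.* The second claim follows from the first by taking a top eigenvector of $\langle\Delta^2\rangle$. For the first, we may reveal all labels. Fix $\eta,\tau\in(0,1)$, and let $\mathcal V$ be spanned by the eigenvectors of $D$ with eigenvalues of modulus above $\eta$. We shall prove that, uniformly over unit $e\in\mathcal V$,
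$$\mathbb P(v^{\mathsf T}Oe\ge\tau)\le Ce^{-\gamma p}. \tag{12}$$
The unit sphere of $\mathcal V$ has a $\frac12$-net of size $e^{O(\sqrt p)}$. So (12) gives $\mathbb E\|\Delta v\|^2\le\eta^2+4\tau^2+o(1)$, which suffices.

*Isolating a part of bounded rank.* We use the construction in the Weyl–von Neumann theorem. Cut $[-1,1]$ into $J$ equal intervals, with $J$ a large constant, and put $\epsilon=J^{-1/2}$. Let the columns of $E$ be the nonzero spectral projections of $e$ on these intervals, normalized. They are orthonormal, and $e=Eb$ for a unit vector $b$. The matrix $\Theta=E^{\mathsf T}DE$ is diagonal, and $\|DE-E\Theta\|_F^2\le J(2/J)^2$. With $D_0=(I-EE^{\mathsf T})D(I-EE^{\mathsf T})$, it follows that
$$\|D-D_0-E\Theta E^{\mathsf T}\|_F\le4\epsilon,\qquad\|E^{\mathsf T}m\|\le\|Dm\|/\eta\to0. \tag{13}$$

*Decoupling this part.* Let $\tilde O$ be Haar, and let $U$ be an independent uniform orthonormal frame of the same size as $E$. Choose, measurably in $(\tilde OE,U)$, an orthogonal map $H$ that sends $\tilde OE$ to $U$ and is the identity on the orthogonal complement of their joint span. Given $(\tilde OE,U)$, the matrix $O=H\tilde O$ is uniform subject to $OE=U$. Hence $O$ is Haar, and we use it as the true rotation. Consider the event
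$$\mathcal G=\{\|U^{\mathsf T}\tilde OE\|_F+\|U^{\mathsf T}\tilde OD_0\|_F+\|U^{\mathsf T}\tilde Om\|\le\epsilon\}.$$
The sum is $C$-Lipschitz in $U$ and has mean $o(1)$, so $\mathbb P(\mathcal G^c)\le2e^{-\gamma_Jp}$. On $\mathcal G$, the Gram matrix of $(\tilde OE,U)$ is at least $I/2$. Since $E^{\mathsf T}D_0=0$, this gives
$$\|(O-\tilde O)D_0\|_F+\|(O-\tilde O)m\|\le C\epsilon, \tag{14}$$
with $C$ independent of $J$.

Put $\tilde D=\tilde OD_0\tilde O^{\mathsf T}$. Define a second law $\tilde{\mathbb P}$ for the observations by
$$x_j=y_j\tilde Om+(I+y_j\tilde D)^{1/2}(I+y_jU\Theta U^{\mathsf T})^{1/2}z_j,\qquad Y=\sqrt{pa}\,(\tilde Om,\tilde D+U\Theta U^{\mathsf T})+g,$$
with $z_j$ standard Gaussian. Condition on $\tilde O$, $U$ and the labels. On $\mathcal G$ we have (13), (14) and $\|\tilde DU\|_F\le\epsilon$. So the mean and covariance of each point, and the signal in $Y/\sqrt{pa}$, differ between the two laws by at most $C\epsilon$ in Frobenius norm. After whitening, (8) bounds the conditional second moment of $d\mathbb P/d\tilde{\mathbb P}$ by $e^{C_0p/J}$, with $C_0$ independent of $J$. For $\mathcal B=\{v^{\mathsf T}Ub\ge\tau\}$, the Cauchy–Schwarz inequality gives
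$$\mathbb P(\mathcal B)\le2e^{-\gamma_Jp}+e^{C_0p/(2J)}\,\tilde{\mathbb P}(\mathcal B)^{1/2}. \tag{15}$$

*The bounded-rank problem.* Under $\tilde{\mathbb P}$, reveal $\tilde O$ and undo the known affine maps. This leaves the experiment with parameter $(0,U\Theta U^{\mathsf T})$. Let $U,U'$ be posterior draws, $\Lambda=\Lambda(U^{\mathsf T}U')$ and $\beta=\bar c\rho^2$. By (9) and (10), $\mathcal K\le e^{\beta p\Lambda/2}$. Use (7), and (5) with exponent $(1+\beta)/2$, to get
$$\tilde{\mathbb P}(\Lambda\ge\tau^4/4)\le C_Je^{-(1-\beta)\tau^4p/32}.$$
Given the data and given that both draws lie in $\mathcal B$, the mean of $(Ub)^{\mathsf T}U'b$ is at least $\tau^2$. With conditional probability at least $\tau^2/2$, this product is therefore at least $\tau^2/2$, which forces $\Lambda\ge\tau^4/4$. By Jensen's inequality,
$$\tilde{\mathbb P}(\mathcal B)^2\le2\tau^{-2}\,\tilde{\mathbb P}(\Lambda\ge\tau^4/4).$$
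This exponential rate does not depend on $J$. Taking $J$ large in (15) proves (12). ∎

### B.3 Step 3: Concentration

**Lemma 8.** *The quantities $\mathbb E\|\operatorname{Cov}(\theta,\theta)\|_F^2$, $\mathbb E\|\operatorname{Cov}(\Delta^k,\theta)\|_F^2$ for fixed $k$, and $\mathbb E|r-R|$ are negligible.*

*Proof.* The first two have integral $O(1/p)$, by (6), (11) and Lemma 6.

For the third, we first show that $\operatorname{Var}\log Z\le Cp$. By rotation invariance, the law of $Z$ given $\theta$ does not depend on $\theta$. So we may fix $\theta$, which makes the observations independent. By the Gaussian Poincaré inequality, $g$ contributes at most $paR$ to the Efron–Stein bound. Deleting a point changes $\log Z$ by $\log\ell$, where $\ell$ is the predictive likelihood ratio of that point given the rest. We have
$$\mathbb E\log^2\ell=\mathbb E\int\ell\log^2\ell\,dQ\le1+\mathbb E\int\ell^2dQ\le C,$$
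by (8) and Lemma 6. This proves the variance bound.

By the filtering equation, the increment of $\log Z$ over $[a,a+h]$ is $\frac p2\int_a^{a+h}r$ plus a martingale increment of variance $O(p)$. Hence $h^{-1}\int_a^{a+h}r$ has variance at most $C/(ph^2)$. Since $\hat\theta$ is a martingale, $\mathbb E|r(a')-r(a)|\le C(R(a')-R(a))^{1/2}$ for $a'\ge a$. Therefore
$$\mathbb E|r(a)-R(a)|\le\frac C{h\sqrt p}+C\big(R(a+h)-R(a)\big)^{1/2}.$$
As $R$ is bounded and monotone, the integral is at most $C/(h\sqrt p)+C\sqrt h$. Take $h=p^{-1/3}$. ∎

### B.4 Step 4: Adding one point

Let $\ell_\pm=\langle L_{\pm\theta}\rangle$ and $\bar\ell=(\ell_++\ell_-)/2$. Adding a labelled or an unlabelled point increases $pF$ by, respectively,
$$I_l=\tfrac12\sum_\pm\mathbb E\int\ell_\pm\log\ell_\pm\,d\nu,\qquad I_u=\mathbb E\int\bar\ell\log\bar\ell\,d\nu.$$
The Bayes error on a new point is $\mathsf e=\frac12\mathbb E\int\min(\ell_+,\ell_-)\,d\nu$.

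**Lemma 9.** *The quantity $\zeta=|I_l-R/2|+|I_u-\Psi(R)|+|\mathsf e-\Phi(-\sqrt R)|$ is negligible.*

*Proof.* By (8) and Lemma 6, $\mathbb E\int\ell_\pm^2d\nu\le C$, so $\zeta$ is bounded. By Lemma 8, it suffices to show $\zeta\to0$ along any sequence of experiments with
$$\mathbb E\|\operatorname{Cov}(\theta,\theta)\|_F^2+\mathbb E|r-R|\to0,\qquad R\to R_\infty.$$
Along such a sequence,
$$\big\langle(\theta\cdot\theta'-r)^2\big\rangle\le\|\operatorname{Cov}(\theta,\theta)\|_F^2+2r\|\operatorname{Cov}(\theta,\theta)\|_F$$
tends to $0$ in mean. The same holds for $\theta\cdot\hat\theta$, which is a conditional expectation of $\theta\cdot\theta'$. All moments of these variables are bounded by Lemma 6. So, for fixed $k$,
$$\mathbb E\big\|\langle\theta^{\otimes k}\rangle-\hat\theta^{\otimes k}\big\|^2=\mathbb E\big\langle(\theta\cdot\theta')^k-2(\theta\cdot\hat\theta)^k+r^k\big\rangle\to0. \tag{16}$$

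The Hermite component of degree $j$ of $L_\theta$ is the contraction of the $j$-th Hermite tensor with
$$\sum_{k+2l=j}\frac{\mu^{\otimes k}\otimes\Delta^{\otimes l}}{k!\,l!\,2^l}.$$
This contraction has norm at most $\sqrt{j!}$ as a map into $L^2(\nu)$, in every dimension. By (16), each fixed component of $\ell_\pm-L_{\pm\hat\theta}$ tends to $0$ in mean square.

To control the high degrees, fix $\lambda>1$ with $\lambda^2\rho<1$. Replacing $\theta$ by $(\lambda\mu,\lambda^2\Delta)$ multiplies the component of degree $j$ by $\lambda^j$. By (8), the squared norms of the rescaled $\ell_\pm$ and $L_{\pm\hat\theta}$ are at most $C\langle e^{C\Xi}\rangle$; for the latter, use (11) and Jensen's inequality. So the degrees above $j$ contribute $O(\lambda^{-2j})$, and
$$\mathbb E\int(\ell_\pm-L_{\pm\hat\theta})^2d\nu\to0.$$

By Lemma 7, $\|\hat\Delta\|\to0$ in probability. For an independent $x\sim\nu$, expanding the Gaussian density gives
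$$\log L_{\pm\hat\theta}(x)=\pm\big[\hat\mu^{\mathsf T}x+\tfrac12(x^{\mathsf T}\hat\Delta x-\operatorname{tr}\hat\Delta)\big]-r/2+o_P(1).$$
Diagonalizing $\hat\Delta$ shows that the bracket converges in law to $G\sim\mathcal N(0,R_\infty)$. Thus $(\ell_+,\ell_-)$ converges in law to $(e^{G-R_\infty/2},e^{-G-R_\infty/2})$. The $L^2$ bound lets us pass to the limit in $I_l$, $I_u$ and $\mathsf e$. The limits are $R_\infty/2$, $\Psi(R_\infty)$ and $\Phi(-\sqrt{R_\infty})$. ∎

### B.5 Step 5: The series

**Lemma 10.** *As a function of $a\in[0,c+3\delta_0]$, $R(0,0,a)\to\mathcal R(a)$ in $L^1$. Hence $F(0,0,a)\to\mathcal S(a)$ uniformly.*

*Proof.* In this proof, $o(1)$ is meant in $L^1(da)$. For $\xi=(\xi_0,\xi_1)$, define the matrix
$$[\xi,\theta]=\xi_0\mu^{\mathsf T}-\mu\xi_0^{\mathsf T}+\xi_1\Delta-\Delta\xi_1,$$
so that $[\theta,\theta]=0$. The posterior density of $O$ is proportional to $e^H$, with $H=\sqrt{pa}\,\theta\cdot Y$. Let $E_{ij}=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$, and let $\partial_{ij}$ be the derivative along $O\mapsto e^{uE_{ij}}O$. Invariance of Haar measure gives the Schwinger–Dyson identity $\langle\partial_{ij}f+f\partial_{ij}H\rangle=0$.

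Multiply it on the left by $E_{ij}$ and sum over $i<j$. For symmetric $A$,
$$\sum E_{ij}^2=-(p-1)I,\qquad\sum E_{ij}AE_{ij}=A-(\operatorname{tr}A)I,\qquad\sum E_{ij}\,\partial_{ij}H=\sqrt{pa}\,[Y,\theta].$$
Taking $f=A=\Delta^k$, and then $f=\mu$, yields
$$p\langle A\rangle-(\operatorname{tr}A)I=\sqrt{pa}\,\langle[Y,\theta]A\rangle,\qquad(p-1)\hat\mu=\sqrt{pa}\,\langle[Y,\theta]\mu\rangle.$$
Pair these identities with $\langle A\rangle$ and $\hat\mu$, and take expectations. Exchange the posterior draw with the true parameter, for which $[Y,\theta]=[g,\theta]$, and integrate by parts in $g$. With $\Gamma_k=\mathbb E\|\langle\Delta^k\rangle\|_F^2$ and $A'=\Delta'^k$, we get
$$\Gamma_k=\frac{(\operatorname{tr}D^k)^2}p+a\,\mathbb E\big\langle\operatorname{tr}\big([\theta'-\hat\theta,\theta]AA'\big)\big\rangle, \tag{17}$$
$$\frac{p-1}p\,\mathbb E\|\hat\mu\|^2=a\,\mathbb E\big\langle\mu'^{\mathsf T}[\theta'-\hat\theta,\theta]\mu\big\rangle. \tag{18}$$

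The trace in (17) splits as follows.

- The term $\operatorname{tr}(\Delta'\Delta AA')$ has mean $\Gamma_{k+1}$.
- The posterior average of $\operatorname{tr}(\hat\Delta\Delta AA')$ is at most $\|\hat\Delta\|\,\|\langle\Delta^{k+1}\rangle\|_F\|\langle\Delta^k\rangle\|_F$ in modulus. Its mean is $o(1)$ by (11) and Lemmas 6–7.
- The posterior average of $\operatorname{tr}(\Delta(\Delta'-\hat\Delta)AA')$ is at most $\|\langle\Delta\otimes A\rangle\|_F\|\operatorname{Cov}(\Delta,A)\|_F$ in modulus. The square of the first factor is $\langle\operatorname{tr}(\Delta\Delta')\operatorname{tr}(AA')\rangle\le C\langle\Xi^2\rangle$. The mean is $o(1)$ by Lemma 8.
- The terms containing $\mu$ are bounded by $C(\|\Delta\mu\|+\|\Delta\mu'\|+\|\Delta\hat\mu\|)$. Their mean is $o(1)$ by Assumption 2 and Lemma 7.

Hence
$$\Gamma_k=t_k^2+a\Gamma_{k+1}+o(1).$$
By (11), $a^k\Gamma_{k+1}\le C(\bar c\rho^2)^k$. Iterating gives $\Gamma_1\to\sum_{k\ge1}t_k^2a^{k-1}$.

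In (18), the terms containing $\Delta$ vanish as in the last item. The others sum to
$$\|m\|^2\big(\|m\|^2-\mathbb E\|\hat\mu\|^2\big)-\mathbb E\langle\mu^{\mathsf T}\operatorname{Cov}(\mu,\mu)\mu\rangle,$$
and the last term is $o(1)$ by Lemma 8. So $\mathbb E\|\hat\mu\|^2\to s^2a/(1+sa)$. Since $R=\mathbb E\|\hat\mu\|^2+\Gamma_1/2$, the lemma follows from (6). ∎

### B.6 Step 6: Interpolation

Define
$$\mathcal F(z)=\max_{q\in[0,1]}\{\mathcal S(z+c_uq)-c_u\Psi^*(q)\}.$$
Let $n_1/p\to z>0$ with $|z-c_l|<\delta_0$, and let $n_2/p\to c_u$. We claim that
$$F(n_1,n_2,a)\to\mathcal F(z+a)\qquad(0\le a\le\delta_0). \tag{19}$$

Delete the $n=n_1+n_2$ points one at a time. A subscript $j$ refers to the experiment after $j$ deletions. Start from $a_0\in[0,\delta_0]$ and put $a_j=a_{j-1}+q_j/p$. For labelled points, take $q_j=1$. For unlabelled points, we use either a constant $q_j=q$ or the adaptive choice $q_j=\psi(R_j(a_{j-1}))$. The size never increases.

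By (6) and the definition of $\zeta$, the difference $pF_j(a_j)-pF_{j-1}(a_{j-1})$ equals $0$ for a labelled point and
$$d_j=\tfrac12q_jR_j(a_{j-1})-\Psi(R_j(a_{j-1}))$$
for an unlabelled one, up to an error of at most
$$\zeta_j(a_{j-1})+R_j(a_{j-1}+1/p)-R_j(a_{j-1}).$$
As a function of $a_{j-1}$, this error is negligible. For both choices, $q_j$ is a nondecreasing function of $a_{j-1}$. So the map $a_0\mapsto a_{j-1}$ is increasing and does not shrink distances. The error therefore also has integral $o(1)$ in $a_0$, uniformly in $j$. Summing over $j$ and using Lemma 10,
$$F(n_1,n_2,a_0)=\mathcal S(a_n)-\frac1p\sum_{j\text{ unlabelled}}d_j+o(1)\quad\text{in }L^1(da_0).$$

For constant $q$ we have $d_j\le\Psi^*(q)$, which gives the lower bound $\mathcal S(z+a_0+c_uq)-c_u\Psi^*(q)$. For the adaptive choice, $d_j=\Psi^*(q_j)$. Convexity of $\Psi^*$, applied to the average of the $q_j$, then gives the upper bound $\mathcal F(z+a_0)$. Both $F$ and these bounds are uniformly Lipschitz in $a_0$, so the inequalities hold pointwise up to $o(1)$. This proves (19).

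### B.7 Step 7: The classification error

The function $\mathcal F$ is a maximum of convex functions. Its one-sided derivatives at $c_l$ are $R_-/2$ and $R_+/2$, which proves the countability claim. If $c_u>0$, then $\mathcal P'(q)=\frac{c_u}2[\mathcal R(c_l+c_uq)-\psi^{-1}(q)]$ is nonnegative at $0$ and tends to $-\infty$ at $1$. So it vanishes at every maximizer, which gives (2). For $c_u=0$, (2) is trivial.

Let $z$ be a point of differentiability of $\mathcal F$, put $R_z=2\mathcal F'(z)$, and take $n_1,n_2$ as in (19). By convexity, $R(n_1,n_2,a)\to2\mathcal F'(z+a)$ for almost every $a$. With Lemma 9, a diagonal argument gives $a_p\to0$ such that
$$I_l(n_1,n_2,a_p)\to R_z/2,\qquad\mathsf e(n_1,n_2,a_p)\to\Phi(-\sqrt{R_z}).$$

We now remove $Y$. By Jensen's inequality, $I_l(n_1,n_2,0)$ is nondecreasing in $n_1$. It is the increment of $pF(n_1,n_2,0)$, so (19) forces $I_l(n_1,n_2,0)\to R_z/2$ as well. The predictive densities without $Y$ are conditional expectations of those with $Y$. Hence $I_l(n_1,n_2,a_p)-I_l(n_1,n_2,0)$ is the mean Kullback–Leibler divergence between them. By Pinsker's inequality their mean $L^1$ distance tends to $0$, and so
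$$\mathsf e(n_1,n_2,0)\to\Phi(-\sqrt{R_z}).$$

Finally, $\mathcal E_p=\mathsf e(n_{[l]},n_{[u]}-1,0)$, and $\mathsf e$ is nonincreasing in $n_1$. Letting $z\uparrow c_l$ and $z\downarrow c_l$ through points of differentiability proves Theorem 1. ∎

## Appendix C. Proofs of Proposition 2 and Theorem 5

### C.1 Cycle statistics

For a word $\mathbf b=(b_1,\dots,b_k)$ with distinct letters, possibly empty, write $S_{\mathbf b}=S_{b_1}\cdots S_{b_k}$. Let $\alpha_b=\frac1p\sum w_jy_j$ and $\beta_b=\frac1p\sum w_j^2$, with sums over group $b$.

**Lemma 11.** *Let Assumption 1 hold and fix $B$. In probability, uniformly over $w\in[-1,1]^n$, we have $\|S_{\mathbf b}\|=O(1)$ and*
$$\frac{\operatorname{tr}\Delta S_{\mathbf b}}{\sqrt p}=t_{k+1}\prod_i\alpha_{b_i}+o(1),\qquad\frac{\operatorname{tr}S_{\mathbf b}S_{\mathbf b'}^{\mathsf T}}p=1_{\mathbf b=\mathbf b'}\prod_i\beta_{b_i}+o(1).$$

*Proof.* Condition on the labels and write $x_j=y_j\mu+(I+y_j\Delta)^{1/2}z_j$. Let $X$ and $G$ have columns $x_j$ and $z_j$. The convex event $\{\|G\|\le C\sqrt p\}$ has exponentially small complement, and on it all $\|S_b\|$ are bounded.

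We first compute the means for an arbitrary deterministic sequence $w$. The $S_b$ are independent, with means $\alpha_b\Delta+O(1)\mu\mu^{\mathsf T}$. This gives the first mean. Since $\mathbb E\|X-G\|_F^2=O(p^{3/2})$, replacing $X$ by $G$ changes the second by $o(1)$. The $S_b$ then become independent and orthogonally invariant, with $p^{-1}\operatorname{tr}S_b\to0$ and $p^{-1}\operatorname{tr}S_b^2-\beta_b\to0$. Independent orthogonally invariant matrices of bounded norm are asymptotically free (Collins and Śniady, 2006). Alternating products of centered free variables are orthogonal when their words differ, and their squared norms are the products of the variances. This gives the second mean.

On the convex event, a variation $dG$ changes $S_b$ by at most $C\|dG\|_F/\sqrt p$ in Frobenius norm. As $\|\Delta\|_F=O(p^{1/4})$, both statistics are $Cp^{-3/4}$-Lipschitz in $G$ there. Extend them to all $G$ with the same constant, which changes their means by $o(1)$. By Gaussian concentration, the extensions deviate by $\epsilon$ with probability at most $2\exp(-\gamma\epsilon^2p^{3/2})$.

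This allows a union bound over a grid of mesh $1/p$ in $[-1,1]^n$, which has $e^{O(p\log p)}$ points. On the convex event, both statistics are $Cp^{1/4}$-Lipschitz in $w$ for the supremum norm. This handles all other $w$. ∎

Suppose that $w$, which may now depend on the data, has $\alpha_b,\beta_b\to z/B$ for all $b$. Then the matrix (3) satisfies $\|\phi\|\to0$ and
$$\operatorname{tr}\Delta\phi,\ \ \|\phi\|_F^2\ \longrightarrow\ V_{B,K}(z)=\sum_{k=0}^K\frac{B(B-1)\cdots(B-k+1)}{B^k}\,t_{k+1}^2z^k. \tag{20}$$

### C.2 Proof of Proposition 2

Choose $\delta\in(0,c_l)$ such that the series diverges at $z=c-\delta$, and hold out $\lfloor\delta p\rfloor$ labelled points. For each of the at most $2^n$ labellings $w$ of the other points, form the candidate $\phi(w)/\|\phi(w)\|_F$, discarding zero matrices. By (20), the true labelling gives a candidate with $\operatorname{tr}\Delta\phi\to\sqrt V$, where $V=V_{B,K}(z)$ can be made arbitrarily large.

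For a held-out point and $\|\phi\|_F=1$, the variable $y(x^{\mathsf T}\phi x-\operatorname{tr}\phi)$ has mean $\operatorname{tr}\Delta\phi$ and uniformly subexponential fluctuations. By Bernstein's inequality and a union bound, with probability tending to one, its held-out average is within $C_\delta$ of its mean for all candidates. The candidate with the largest average thus has $\operatorname{tr}\Delta\phi\ge\sqrt V-2C_\delta-o_P(1)$. By Chebyshev's inequality, the sign of $x^{\mathsf T}\phi x-\operatorname{tr}\phi$ misclassifies a new point with probability $O(1/V)+o(1)$. This rule is rotation invariant. Apply it to each unlabelled point, training on the others, and let $V\to\infty$.

The last claim of the proposition follows from $t_{2k}\ge\gamma((1+\gamma)/c)^k$. ∎

### C.3 Proof of Theorem 5

Say that the score $h$ given by $\xi=(v,\phi)$ has *strength* $R$ if, in probability,
$$\xi\cdot\theta\to R,\qquad\|\xi\|^2\to R,\qquad\|\Delta v\|+\|\phi\|\to0.$$
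For a new point of label $y$, the conditional law of $h(x)$ then tends to $\mathcal N(yR,R)$, as in Lemma 9. We prove by induction on $T$, for all parameters satisfying Assumptions 1–2, that depth $T$ can achieve a strength arbitrarily close to $R^{(T)}$ and depending only on the limiting parameters. The case $T=0$ is trivial.

*The subproblems.* Removing a block applies a uniform random projection $\Pi$ of rank $\lambda p$, up to rounding. The matrix $N=\Pi-\lambda I$ is centered, and $\mathbb E(u^{\mathsf T}Nu')^2\le C/p$ for fixed unit vectors $u,u'$. Working in an eigenbasis of $\Delta$, we get
$$\|\Pi\mu\|^2\to\lambda s,\qquad\|\Delta\Pi\mu\|\to0,\qquad\mathbb E\|\Delta N\Delta\|_F^2=O(1).$$
The function $\operatorname{tr}(\Delta\Pi)^k$ is $O(p^{1/4})$-Lipschitz in the rotation, so it concentrates. To find its mean, expand in $N$. For $k\ge3$, each term containing $N$ is at most $\|\Delta N\Delta\|_F\|\Delta\|_F$ in modulus, so its mean is $O(p^{1/4})$. For $k\le2$, the only term containing $N$ with nonzero mean is
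$$\mathbb E\operatorname{tr}(\Delta N)^2=\mathbb EN_{12}^2\big((\operatorname{tr}\Delta)^2-\operatorname{tr}\Delta^2\big)+\mathbb EN_{11}^2\operatorname{tr}\Delta^2=O(1).$$
Thus each subproblem satisfies Assumptions 1–2 in probability, with the same $c_l,c_u,\rho$ and with the parameters stated in the algorithm. Passing to almost surely convergent subsequences, we apply the induction hypothesis conditionally on the rotation. Each $h_{b,i}$ has a strength $R'$, which by continuity can be made arbitrarily close to $R^{(T)}$ when $B$ is large.

Group $b$ is not used to train $h_{b,i}$. By the conditional law of large numbers, every $w^i$ has $\alpha_b,\beta_b\to z/B$, where $z=c_l+c_u\psi(R')$. So (20) applies to $\phi$.

*The linear part.* Use subscripts $i$ and $o$ for block $i$ and its complement. Condition on the rotation, all labels, the $x_{j,o}$ and the randomness of the recursive calls. This fixes $w^i$, and Gaussian conditioning gives
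$$x_{j,i}=y_j\mu_i+y_j\Delta_{io}(I+y_j\Delta_{oo})^{-1}(x_{j,o}-y_j\mu_o)+\chi_j.$$
The $\chi_j$ are independent centered Gaussians, with covariances of bounded norm and trace $p/B+o(p)$. Multiply by $w^i_j/p$ and sum over $j$.

The first term gives $z\mu_i+o_P(1)$. The last gives a vector whose squared norm tends to $z/B$ and whose inner product with $\mu_i$ tends to $0$.

The middle term is $o_P(1)$. Indeed, $\|\Delta_{io}(I\pm\Delta_{oo})^{-1}u\|\le C\|\Delta u\|$ for $u$ supported on $o$. We have seen that $\|\Delta\mu_o\|\to0$. The vectors $u=\frac1p\sum_{j:y_j=\pm1}w_j^ix_{j,o}$ have norm $O_P(1)$ and are computed from the rotated data, the labels and independent randomness. So $\|\Delta u\|\to0$ by Lemma 7. The same lemma gives $\|\Delta\tilde v\|\to0$.

It follows that $\tilde v^{\mathsf T}\mu\to zs$ and $\|\tilde v\|^2\to z^2s+z$. The output therefore has strength
$$\frac{s^2z}{1+sz}+\frac12V_{B,K}(z).$$
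Taking $K$ and then $B$ large brings this arbitrarily close to $R^{(T+1)}$, which completes the induction. Since $R^{(T)}\uparrow R_{\rm alg}$, and each $R^{(T)}$ is continuous in $c_u$, the error bound follows for enough folds. The procedure performs a bounded number of matrix operations of cost $O(p^3)$.

*Uniqueness.* The case $\mathcal R\equiv0$ is trivial. Otherwise, for $z\le c$ and $k\ge2$ we have $t_k^2z^{k-1}\le t_2^2z\kappa^{k-2}$, and so
$$z\mathcal R'(z)\le\Big(1+\frac\kappa{(1-\kappa)^2}\Big)\mathcal R(z).$$
Concavity gives $\psi'(R)\le\psi(R)/R$. At any fixed point, the derivative of $z\mapsto c_l+c_u\psi(\mathcal R(z))$ is therefore at most
$$(z-c_l)\frac{\mathcal R'(z)}{\mathcal R(z)}\le\frac{c_u}c\Big(1+\frac\kappa{(1-\kappa)^2}\Big)<1.$$
The map crosses the diagonal downward at every fixed point, so there is only one. ∎
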